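# Incremental primal-dual algorithms for structured convex optimization: gaining the factor √m without replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $g(x)+\sum_{i=1}^m f_i(K_ix)$, where all functions are closed, proper and convex and have computable proximal mappings. The rates of batch methods, such as the golden ratio primal-dual algorithm, are governed by the norm of the stacked operator $K$. Independent sampling of the terms is known to replace this norm by $\max_i\|K_i\|$, which can be $\sqrt m$ times smaller. We prove that an incremental method, which reads each term once per pass in a freshly shuffled order, can obtain the same gain. Its expected primal-dual gap on bounded sets is $O(1/N)$ after $N$ epochs. The rate becomes $O(1/N^2)$ under primal or dual strong convexity, and linear under both. For averages of Lipschitz or smooth convex functions, the resulting complexities match in order the known lower bounds for randomized methods, up to an additive $m\log\log m$ in the smooth, non-strongly convex case. We also construct a cyclic method that shuffles only once. Up to a factor $\log m$, it retains the gain for the gap at a fixed pair and, when $g$ is strongly convex, for the distance to the solution. For Lipschitz terms, $O(\log\log m)$ shuffles retain the gain for the objective value, up to logarithmic factors.

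**Keywords** Structured convex optimization · primal-dual algorithm · incremental method · random reshuffling · acceleration · convergence rate

## 1 Introduction

Let $g:\mathbb R^q\to(-\infty,+\infty]$ and $f_i:\mathbb R^{p_i}\to(-\infty,+\infty]$ be closed proper convex functions, and let $K_i\in\mathbb R^{p_i\times q}$, $i=1,\dots,m$. We study the problem

$$\min_{x}\;F(x):=g(x)+\sum_{i=1}^m f_i(K_ix).\tag{1.1}$$

Write $K=(K_1;\dots;K_m)$, $y=(y_1;\dots;y_m)$ and $f^*(y)=\sum_i f_i^*(y_i)$. The associated saddle point problem is

$$\min_x\max_y\;\mathcal L(x,y):=g(x)+\langle Kx,y\rangle-f^*(y).\tag{1.2}$$

Chang and Yang [5] close their paper on the golden ratio primal-dual algorithm (GRPDA) by asking for stochastic or incremental counterparts suited to large finite sums. The value of such a counterpart depends on whether it needs fewer passes through the data than the batch method. For independent sampling the possible saving is known to be a factor $\sqrt m$. We show that the same saving is possible when the terms are read in turn, without replacement.

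### 1.1 Notation and assumptions

We write $\operatorname{Prox}_{\lambda\Theta}(u)=\arg\min_x\{\Theta(x)+\frac1{2\lambda}\|x-u\|^2\}$ and $\|y\|_P^2=\langle y,Py\rangle$. The set of saddle points of (1.2) is $\mathcal S$, the optimal value of (1.1) is $F^\star$, and $\mathcal D=\operatorname{dom}g\times\operatorname{dom}f^*$. For $m\ge2$ we put $n_0=\lceil\log_2\log_2m\rceil$.

**Assumption 1.1.** Constants $\ell>0$ and $\mu,\nu\ge0$ are known such that $\|K_i\|\le\ell$ for all $i$, $g$ is $\mu$-strongly convex, and every $f_i^*$ is $\nu$-strongly convex.

The choice $\mu=\nu=0$ is always admissible. We have $\|K\|\le\sqrt m\,\ell$, and equality is possible.

**Assumption 1.2.** The terms are read in *passes*, each of which visits every index once. A visit to $i$ permits a bounded number of products with $K_i$ and $K_i^\top$ and of evaluations of the proximal mapping of $f_i^*$. The proximal mapping of $g$ is available at all times.

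We measure complexity by the number of visits. A pass of our methods also uses at most $m$ proximal steps on $g$ and $O(m)$ vector operations, as do $m$ iterations of the stochastic method in [3].

Our benchmark is the usual finite sum

$$F(x)=g(x)+\frac1m\sum_{i=1}^m\phi_i(x),\tag{1.3}$$

for which $K_i=I$, $f_i=\phi_i/m$, $\ell=1$ and $\|K\|=\sqrt m$. Whenever $R>0$ appears, we assume that $F$ has a minimizer within distance $R$ of the starting point.

### 1.2 Related algorithms

The primal-dual algorithm (PDA) of Chambolle and Pock [4] converges when its step sizes satisfy $\tau\sigma\|K\|^2<1$. GRPDA replaces extrapolation by Malitsky's convex combination of past iterates [16] and raises this bound to the golden ratio. A later scheme allows values up to $4$ [6]. All these conditions involve $\|K\|$.

Methods that sample the terms independently have conditions involving only the block norms [3, 12, 23, 26]. Accelerated variance reduction gives the corresponding gain for smooth sums [1, 22, 27]. These analyses use the fact that the next index is independent of the current iterate. Within a shuffled pass this fails, since the iterate depends on exactly those indices that can no longer be drawn.

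For (1.3) with $H$-smooth terms and $\kappa=H/\mu$, the reshuffled methods of [11, 15] have complexities $O(m\kappa\log(1/\epsilon))$ or $O((m\kappa+\sqrt m\kappa^{3/2})\log(1/\epsilon))$. These do not improve on gradient descent. Shamir [19] obtains a real gain without replacement, for least squares with $m$ large compared with $\kappa$. Recent comparisons of reshuffling with independent sampling, such as [14], concern plain stochastic gradient steps. Cyclic methods such as [21, 24] are deterministic. We know of no earlier method without replacement that reaches the accelerated randomized complexity for general convex sums.

Woodworth and Srebro [25] proved the lower bounds in the table below for methods that query the gradient or the proximal mapping of any term they choose. The bounds count the queries needed for expected objective error $\epsilon$. They hold in sufficiently high dimension and for sufficiently small $\epsilon$. The last row also requires $\kappa$ to be at least a constant multiple of $m$.

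| Terms $\phi_i$ | Deterministic lower bound | Randomized lower bound | This paper, with reshuffling |
|---|---|---|---|
| $M$-Lipschitz | $mMR/\epsilon$ | $m+\sqrt m\,MR/\epsilon$ | $m+\sqrt m\,MR/\epsilon$ |
| $H$-smooth | $m\sqrt{HR^2/\epsilon}$ | $m+\sqrt{mHR^2/\epsilon}$ | $m\log\log m+\sqrt{mHR^2/\epsilon}$ |
| $H$-smooth, $\mu>0$ | $m\sqrt\kappa\log\frac1\epsilon$ | $m+\sqrt{m\kappa}\log\frac1\epsilon$ | $(m+\sqrt{m\kappa})\log\frac1\epsilon$ |

Our treatment of a shuffled pass builds on algorithmic stability. Nonexpansiveness of gradient steps was used for this purpose in [10], and gradient-dependent stability bounds appear in [13]. Coupling and stability arguments for sampling without replacement were developed in [8, 18, 20]. Our step is to arrange the algorithm so that the bias of shuffling is absorbed by a negative term already present in the primal-dual inequality.

### 1.3 Contributions

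- We construct an incremental primal-dual algorithm (IPDA) that updates its multiplier at a convex combination of the inner iterates. If $\tau\sigma\ell^2\le1/4$ and each epoch uses a fresh uniform permutation, an epoch satisfies the inequality of an exact proximal point step, up to an error of nonpositive mean. This yields an $O(1/N)$ bound on the expected supremum of the gap over bounded sets. It also yields almost sure convergence when $\mathcal S\ne\emptyset$.

- A single step size rule gives the rate $O(1/N^2)$ when $\mu>0$ or $\nu>0$, and a linear rate when both are positive. None of these bounds contains $\|K\|$ or an explicit factor depending on $m$.

- For smooth convex terms we give a version that uses only their gradients and stores $O(1)$ vectors. It attains the last two rows of the table.

- We construct a cyclic algorithm whose bound holds for every order and depends on the order only through dyadic partial sums. With a single shuffle it attains the $O(1/N)$ rate, and the $O(1/N^2)$ rate if $\mu>0$, for the gap at a fixed pair, at the price of a factor $O(\log m)$ in the number of passes. For the objective value of (1.3) with Lipschitz terms, one shuffle gives complexity $m+m^{3/4}MR/\epsilon$, and $O(\log\log m)$ shuffles give $m+\sqrt m\,MR/\epsilon$. Both hold up to factors polylogarithmic in $m$.

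### 1.4 Organization

Section 2 contains the basic facts and the estimate for one shuffled pass. IPDA is analyzed in Section 3 and accelerated in Section 4. Section 5 treats smooth terms, and Section 6 treats a fixed order. Section 7 lists what remains open.

## 2 Preliminaries

**Fact 2.1.** Let $\Theta$ be closed, proper and $\mu$-strongly convex, and let $\hat x=\operatorname{Prox}_{\lambda\Theta}(u)$. Then, for all $x$,

$$\Theta(\hat x)+\frac1{2\lambda}\|\hat x-u\|^2+\frac{1+\lambda\mu}{2\lambda}\|x-\hat x\|^2\le\Theta(x)+\frac1{2\lambda}\|x-u\|^2 .$$

**Fact 2.2.** Let $\varphi$ be convex with $\beta$-Lipschitz gradient. Then $I-\tau\nabla\varphi$ is nonexpansive for $0\le\tau\beta\le2$, and

$$\frac1{2\beta}\|\nabla\varphi(x')-\nabla\varphi(x)\|^2\le\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle\le\frac\beta2\|x'-x\|^2 .$$

**Fact 2.3.** Suppose that $\alpha_n\ge\alpha_{n-1}+\sqrt{\alpha_{n-1}}$ for all $n\ge1$. If $\alpha_0\ge1/9$, then $\sqrt{\alpha_n}\ge\sqrt{\alpha_0}+n/3$. If $m\ge2$ and $\alpha_0\ge1/m$, then $\alpha_{n_0+n}\ge n^2/9$.

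The first two facts are standard. The first part of Fact 2.3 follows from $(s+1/3)^2\le s^2+s$ for $s\ge1/3$. For the second part, $\alpha_n\ge\sqrt{\alpha_{n-1}}$ gives $\alpha_{n_0}\ge m^{-2^{-n_0}}\ge1/2$, and the first part then applies.

For $(\hat x,\hat y),(x,y)\in\mathcal D$, define the gap

$$G(\hat x,\hat y;x,y)=\mathcal L(\hat x,y)-\mathcal L(x,\hat y).$$

It is convex in $(\hat x,\hat y)$. When $(x,y)\in\mathcal S$, it is nonnegative and equals the gap function used in [5].

The next lemma describes one shuffled pass.

**Lemma 2.1.** *Let $\Theta$ be closed, proper and $\mu$-strongly convex. Let $\varphi_1,\dots,\varphi_m$ be convex with $\beta$-Lipschitz gradients, and let $0<\tau\le2/\beta$. Given $u^0$ and a permutation $\pi$, define for $t=1,\dots,m$*

$$x^t=\operatorname{Prox}_{(\tau/m)\Theta}(u^{t-1}),\qquad d^t=\nabla\varphi_{\pi(t)}(x^t),\qquad u^t=x^t-\tau d^t .$$

*Put $\bar x=\frac1m\sum_tx^t$, $z=(u^m+\tau\mu\bar x)/(1+\tau\mu)$ and*

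$$\xi=\frac\tau2\sum_t\|d^t\|^2+\sum_i\varphi_i(\bar x)-\sum_t\varphi_{\pi(t)}(x^t).$$

*Then, for all $x\in\operatorname{dom}\Theta$,*

$$\begin{aligned}\Theta(\bar x)+\sum_i\varphi_i(\bar x)\le{}&\Theta(x)+\sum_t\big[\varphi_{\pi(t)}(x^t)+\langle d^t,x-x^t\rangle\big]+\xi\\&+\frac1{2\tau}\|u^0-x\|^2-\frac{1+\tau\mu}{2\tau}\|z-x\|^2-\frac1{2\tau}\sum_t\|x^t-u^{t-1}\|^2 .\end{aligned}\tag{2.1}$$

*If $\pi$ is uniformly distributed, then*

$$\mathbb E\,\xi\le\tau\Big(\frac32+\tau\beta\Big)\,\mathbb E\sum_t\|d^t\|^2 .\tag{2.2}$$

*Proof.* Fact 2.1 and the definition of $u^t$ give

$$\frac{\Theta(x^t)-\Theta(x)}m\le\frac{\|u^{t-1}-x\|^2-\|x^t-x\|^2-\|x^t-u^{t-1}\|^2}{2\tau}-\frac\mu{2m}\|x^t-x\|^2,$$

$$\langle d^t,x^t-x\rangle=\frac{\|x^t-x\|^2-\|u^t-x\|^2}{2\tau}+\frac\tau2\|d^t\|^2 .$$

Add these relations and sum over $t$. By convexity, $\Theta(\bar x)\le\frac1m\sum_t\Theta(x^t)$ and

$$\frac1{2\tau}\|u^m-x\|^2+\frac\mu{2m}\sum_t\|x^t-x\|^2\ge\frac{1+\tau\mu}{2\tau}\|z-x\|^2 .$$

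Together with the definition of $\xi$, this proves (2.1).

For (2.2), let $\gamma_t=\mathbb E\|d^t\|^2$ and $\Gamma=\sum_t\gamma_t$. Convexity of the $\varphi_i$ yields

$$\sum_i\varphi_i(\bar x)-\sum_t\varphi_{\pi(t)}(x^t)\le\frac1m\sum_{s,t}\big[\varphi_{\pi(s)}(x^t)-\varphi_{\pi(t)}(x^t)\big].\tag{2.3}$$

The point $x^t$ depends only on $\pi(1),\dots,\pi(t-1)$. Hence every term with $s\ge t$ has mean zero.

Fix $s<t$. Let $\tilde x^t$ be the point obtained in place of $x^t$ when the entries of $\pi$ in positions $s$ and $t$ are exchanged. The exchanged permutation is again uniform, so

$$\mathbb E\,\varphi_{\pi(s)}(x^t)=\mathbb E\,\varphi_{\pi(t)}(\tilde x^t).$$

The two runs agree up to and including $x^s$. Their values of $u^s$ differ by $\tau\Delta_{st}$, where

$$\Delta_{st}=\nabla\varphi_{\pi(s)}(x^s)-\nabla\varphi_{\pi(t)}(x^s).$$

From $u^s$ to $x^t$ both runs apply the same proximal and gradient steps, all of which are nonexpansive. Thus $\|\tilde x^t-x^t\|\le\tau\|\Delta_{st}\|$, and Fact 2.2 gives

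$$\mathbb E\big[\varphi_{\pi(s)}(x^t)-\varphi_{\pi(t)}(x^t)\big]\le\tau\,\mathbb E\big[\|d^t\|\,\|\Delta_{st}\|\big]+\frac{\beta\tau^2}2\mathbb E\|\Delta_{st}\|^2 .\tag{2.4}$$

Condition on $\pi(1),\dots,\pi(s-1)$. Let $J$ be the set of remaining indices and put $a_i=\nabla\varphi_i(x^s)$. Both $\pi(s)$ and $\pi(t)$ are uniform on $J$, so $\mathbb E\|\Delta_{st}\|^2\le4\gamma_s$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\|d^t\|\,\|\Delta_{st}\|\big]\le2\sqrt{\gamma_s\gamma_t}\le\gamma_s+\gamma_t .$$

The conditional mean of $\sum_{t>s}\|\Delta_{st}\|^2$ equals

$$\frac1{|J|}\sum_{i,j\in J}\|a_i-a_j\|^2\le2\sum_{i\in J}\|a_i\|^2 ,$$

and therefore $\mathbb E\sum_{t>s}\|\Delta_{st}\|^2\le2m\gamma_s$. Summing (2.4) over $s<t$ and dividing by $m$, we find that the right side of (2.3) has mean at most $(\tau+\beta\tau^2)\Gamma$. Adding $\tau\Gamma/2$ gives (2.2). ∎

## 3 Incremental primal-dual algorithm

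### 3.1 The algorithm

An epoch consists of a shuffled pass and a second pass whose order is irrelevant.

---

**Algorithm 3.1 (IPDA).**

*Step 0.* Choose $x_0$, $y_0$ and deterministic step sizes $\tau_n,\sigma_n>0$ with $\tau_n\sigma_n\ell^2\le1/4$. Set $z_0=x_0$, $w_0=y_0$, $c_0=K^\top y_0$ and $n=1$.

*Step 1.* Draw a uniform permutation $\pi$, independent of the past, and set $u^0=z_{n-1}$. For $t=1,\dots,m$, with $i=\pi(t)$, compute

$$\begin{cases}x^t=\operatorname{Prox}_{(\tau_n/m)g}\big(u^{t-1}-\tfrac{\tau_n}m c_{n-1}\big),\\ y_{n,i}=\operatorname{Prox}_{\sigma_nf_i^*}\big(w_{n-1,i}+\sigma_nK_ix^t\big),\\ u^t=x^t-\tau_nK_i^\top(y_{n,i}-w_{n-1,i}).\end{cases}\tag{3.1}$$

*Step 2.* Form the convex combinations

$$x_n=\frac1m\sum_{t=1}^mx^t,\qquad z_n=\frac{u^m+\tau_n\mu\,x_n}{1+\tau_n\mu}.$$

In a second pass, compute $w_n=\operatorname{Prox}_{\sigma_nf^*}(w_{n-1}+\sigma_nKx_n)$ and $c_n=K^\top w_n$.

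*Step 3.* Increase $n$ by one and go to Step 1.

---

### 3.2 Connection with PDA and the augmented Lagrangian method

For $m=1$, $\mu=0$ and fixed step sizes, we have $w_n=y_n$ and

$$x_{n+1}=\operatorname{Prox}_{\tau g}\big(x_n-\tau K^\top(2y_n-y_{n-1})\big),$$

which is PDA with dual extrapolation. For general $m$, the steps (3.1) resemble those of [3], with two differences. The aggregate $c_{n-1}$ is frozen during the pass. In addition, the multiplier passed to the next epoch is computed at the average $x_n$.

One may also view Step 1 as a single variance-reduced pass on the augmented Lagrangian

$$x\mapsto\max_y\Big\{\mathcal L(x,y)-\frac1{2\sigma_n}\|y-w_{n-1}\|^2\Big\}.$$

The analysis shows that one pass is enough, regardless of $m$ and of the target accuracy.

### 3.3 Convergence results

Let $\mathbb E_n$ denote expectation conditional on the first $n-1$ epochs. Using the inner iterates of epoch $n$, put

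$$\rho_n=\frac1{16\sigma_n}\|y_n-w_{n-1}\|^2+\frac1{2\tau_n}\sum_{t}\|x^t-u^{t-1}\|^2 .$$

**Lemma 3.1.** *There is a random variable $\varepsilon_n$ with $\mathbb E_n\varepsilon_n\le-\mathbb E_n\rho_n$ such that, simultaneously for all $(x,y)\in\mathcal D$,*

$$\begin{aligned}G(x_n,y_n;x,y)\le{}&\frac1{2\tau_n}\|z_{n-1}-x\|^2-\frac{1+\tau_n\mu}{2\tau_n}\|z_n-x\|^2\\&+\frac1{2\sigma_n}\|w_{n-1}-y\|^2-\frac{1+\sigma_n\nu}{2\sigma_n}\|w_n-y\|^2+\varepsilon_n .\end{aligned}\tag{3.2}$$

*Proof.* Write $\tau,\sigma,w$ for $\tau_n,\sigma_n,w_{n-1}$. Define $\Theta(x)=g(x)+\langle Kx,w\rangle$ and

$$\varphi_i(x)=\max_v\Big\{\langle K_ix,v-w_i\rangle-f_i^*(v)-\frac1{2\sigma}\|v-w_i\|^2\Big\}.$$

The maximizer is $v_i(x)=\operatorname{Prox}_{\sigma f_i^*}(w_i+\sigma K_ix)$. Hence $\varphi_i$ is convex, and its gradient $K_i^\top(v_i(x)-w_i)$ is Lipschitz with constant $\beta=\sigma\ell^2$. So (3.1) is the pass of Lemma 2.1, with $\tau\beta\le1/4$, $\bar x=x_n$ and $z=z_n$.

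For $i=\pi(t)$ we have

$$\varphi_i(x^t)+\langle d^t,x-x^t\rangle=\langle K_ix,y_{n,i}-w_i\rangle-f_i^*(y_{n,i})-\frac1{2\sigma}\|y_{n,i}-w_i\|^2 .$$

Every index occurs exactly once in the pass. The first two terms on the right of (2.1) therefore add up to $\mathcal L(x,y_n)-\frac1{2\sigma}\|y_n-w\|^2$.

The left side of (2.1) equals $\max_v\{\mathcal L(x_n,v)-\frac1{2\sigma}\|v-w\|^2\}$, and this maximum is attained at $w_n$. By Fact 2.1 it is at least

$$\mathcal L(x_n,y)-\frac1{2\sigma}\|y-w\|^2+\frac{1+\sigma\nu}{2\sigma}\|y-w_n\|^2 .$$

Thus (3.2) holds with

$$\varepsilon_n=\xi-\frac1{2\sigma}\|y_n-w\|^2-\frac1{2\tau}\sum_t\|x^t-u^{t-1}\|^2,$$

which does not depend on $(x,y)$. Finally, $\sum_t\|d^t\|^2\le\ell^2\|y_n-w\|^2$, so (2.2) gives

$$\mathbb E_n\xi\le\frac74\tau\ell^2\,\mathbb E_n\|y_n-w\|^2\le\frac7{16\sigma}\mathbb E_n\|y_n-w\|^2 .$$

The bound on $\mathbb E_n\varepsilon_n$ follows. ∎

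**Theorem 3.1.** *Suppose that $\mathcal S\neq\emptyset$. Run Algorithm 3.1 with $\mu=\nu=0$ and fixed step sizes satisfying $\tau\sigma\ell^2\le1/4$. Then $(x_n,y_n)$ converges almost surely to a point of $\mathcal S$.*

*Proof.* For $s=(x,y)\in\mathcal S$, put

$$E_n(s)=\frac1{2\tau}\|z_n-x\|^2+\frac1{2\sigma}\|w_n-y\|^2 .$$

Since the gap at $s$ is nonnegative, Lemma 3.1 gives $\mathbb E_n[E_n(s)+\rho_n]\le E_{n-1}(s)$. Hence $E_n(s)$ is a nonnegative supermartingale and $\mathbb E\sum_n\rho_n<\infty$. Almost surely, then, $\rho_n\to0$ and $E_n(s)$ converges for every $s$ in a fixed countable dense subset of $\mathcal S$. Since $\sqrt{E_n(s)}$ is the distance from $(z_n,w_n)$ to $s$ in a fixed norm, $E_n(s)$ converges for all $s\in\mathcal S$.

Fix such an outcome. From $\rho_n\to0$ and (3.1), we get $y_n-w_{n-1}\to0$, $x^t-u^{t-1}\to0$ and $u^t-x^t\to0$. So all inner iterates of epoch $n$, and with them $x_n$, lie within $o(1)$ of $z_{n-1}$.

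The sequence $(z_n,w_n)$ is bounded. Let $s^\star=(x^\star,y^\star)$ be a cluster point. Passing to the limit in (3.1) gives

$$x^\star=\operatorname{Prox}_{(\tau/m)g}\big(x^\star-\tfrac\tau mK^\top y^\star\big),\qquad y^\star=\operatorname{Prox}_{\sigma f^*}(y^\star+\sigma Kx^\star).$$

Thus $s^\star\in\mathcal S$. The convergent sequence $E_n(s^\star)$ has a subsequence tending to zero, so $(z_n,w_n)\to s^\star$. Consequently $(x_n,y_n)\to s^\star$. ∎

### 3.4 Ergodic convergence rate

Because $\varepsilon_n$ is the same for all $(x,y)$, the supremum can be taken inside the expectation.

**Theorem 3.2.** *Run Algorithm 3.1 with $\mu=\nu=0$ and fixed step sizes satisfying $\tau\sigma\ell^2\le1/4$. Let $(X_N,Y_N)=\frac1N\sum_{n=1}^N(x_n,y_n)$. For every nonempty bounded set $\mathcal B\subseteq\mathcal D$,*

$$\mathbb E\sup_{(x,y)\in\mathcal B}G(X_N,Y_N;x,y)\le\frac1{2N}\sup_{(x,y)\in\mathcal B}\Big(\frac{\|x-x_0\|^2}\tau+\frac{\|y-y_0\|^2}\sigma\Big).\tag{3.3}$$

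*If $y_0=0$ and $\|y\|\le D$ on $\operatorname{dom}f^*$, then for every $x\in\operatorname{dom}g$,*

$$\mathbb E\,F(X_N)-F(x)\le\frac1{2N}\Big(\frac{\|x-x_0\|^2}\tau+\frac{D^2}\sigma\Big).\tag{3.4}$$

*Proof.* Sum (3.2) over $n$ and use the convexity of $G$. Take the supremum over $\mathcal B$ and then the expectation. Since $\mathbb E\sum_n\varepsilon_n\le0$, we obtain (3.3). For (3.4), take $\mathcal B=\{x\}\times\operatorname{dom}f^*$, and use $\sup_y\mathcal L(X_N,y)=F(X_N)$ and $\mathcal L(x,Y_N)\le F(x)$. ∎

**Remark 3.1.** With $\tau=R/(2\ell D)$ and $\sigma=D/(2\ell R)$, inequality (3.4) gives $\mathbb EF(X_N)-F^\star\le2\ell DR/N$. For (1.3) with $M$-Lipschitz terms we may take $\ell=1$ and $D=M/\sqrt m$, so that

$$\mathbb E\,F(X_N)-F^\star\le\frac{2MR}{\sqrt m\,N}.$$

An epoch makes $2m$ visits. Accuracy $\epsilon$ therefore requires $O(m+\sqrt m\,MR/\epsilon)$ visits, which is the first row of the table.

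## 4 Accelerated IPDA

Acceleration requires only a change of step sizes. Choose $a,b>0$, set $S_0=0$, and define recursively

$$\begin{gathered}A_n=a+\mu S_n,\qquad B_n=b+\nu S_n,\qquad\lambda_n=\frac{\sqrt{A_{n-1}B_{n-1}}}{2\ell},\\ S_n=S_{n-1}+\lambda_n,\qquad\tau_n=\frac{\lambda_n}{A_{n-1}},\qquad\sigma_n=\frac{\lambda_n}{B_{n-1}} .\end{gathered}\tag{4.1}$$

Then $\tau_n\sigma_n\ell^2=1/4$. The averages are now

$$(X_N,Y_N)=\frac1{S_N}\sum_{n=1}^N\lambda_n(x_n,y_n).\tag{4.2}$$

**Theorem 4.1.** *Run Algorithm 3.1 with the step sizes (4.1), and put $C(x,y)=a\|x-x_0\|^2+b\|y-y_0\|^2$. For every nonempty bounded set $\mathcal B\subseteq\mathcal D$,*

$$\mathbb E\sup_{(x,y)\in\mathcal B}G(X_N,Y_N;x,y)\le\frac{\sup_{\mathcal B}C}{2S_N}.$$

*For every $(x^\star,y^\star)\in\mathcal S$,*

$$\mathbb E\big[A_N\|z_N-x^\star\|^2+B_N\|w_N-y^\star\|^2\big]\le C(x^\star,y^\star).$$

*The weights grow as follows.*

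1. *If $\mu>0$ and $(a,b)=(\mu,4\ell^2/\mu)$, or if $\nu>0$ and $(a,b)=(4\ell^2/\nu,\nu)$, then $S_N\ge N^2/9$.*
2. *If $\mu,\nu>0$ and $(a,b)=(\mu,\nu)$, then $1+S_N=\big(1+\sqrt{\mu\nu}/(2\ell)\big)^N$.*

*Proof.* By (4.1),

$$\frac{\lambda_n}{\tau_n}=A_{n-1},\quad\frac{\lambda_n(1+\tau_n\mu)}{\tau_n}=A_n,\quad\frac{\lambda_n}{\sigma_n}=B_{n-1},\quad\frac{\lambda_n(1+\sigma_n\nu)}{\sigma_n}=B_n .$$

Multiply (3.2) by $2\lambda_n$, sum, and use the convexity of $G$. For all $(x,y)\in\mathcal D$ this gives

$$2S_NG(X_N,Y_N;x,y)+A_N\|z_N-x\|^2+B_N\|w_N-y\|^2\le C(x,y)+2\sum_{n=1}^N\lambda_n\varepsilon_n .$$

The last sum has nonpositive mean and does not depend on $(x,y)$. Both bounds follow.

In case 1 we have $\lambda_n\ge\sqrt{1+S_{n-1}}$. Fact 2.3 with $\alpha_n=1+S_n$ then gives $1+S_N\ge(1+N/3)^2$. In case 2 we have $\lambda_n=(1+S_{n-1})\sqrt{\mu\nu}/(2\ell)$, which gives the stated formula. ∎

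## 5 IPDA for smooth terms

In this section $m\ge2$, the problem has the form (1.3), and each $\phi_i$ is convex with $H$-Lipschitz gradient. A visit now supplies gradients of $\phi_i$ in place of proximal mappings. Put $\phi=\frac1m\sum_i\phi_i$.

As observed in [12], a dual proximal step in the Bregman distance of the conjugate is a gradient evaluation at a convex combination of primal points. In IPDA all multipliers are updated at the same point, so a single vector $X_n$ represents them all. The resulting method is a reshuffled relative of the algorithm in [27], with weights modeled on [22].

---

**Algorithm 5.1 (IPDA with gradients).**

*Step 0.* Set $X_0=z_0=\operatorname{Prox}_{g/H}(x_0-\nabla\phi(x_0)/H)$, $S_0=1/H$ and $n=1$. Throughout, $A_n=1+\mu S_n$.

*Step 1.* Compute $c=\nabla\phi(X_{n-1})$ in one pass, and set

$$\lambda=\sqrt{\frac{mA_{n-1}S_{n-1}}{4H}},\qquad S_n=S_{n-1}+\lambda,\qquad\tau=\frac\lambda{A_{n-1}},\qquad\theta=\frac\lambda{S_n}.$$

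*Step 2.* Draw a fresh uniform permutation $\pi$ and set $u^0=z_{n-1}$. For $t=1,\dots,m$, with $i=\pi(t)$, compute

$$\begin{cases}x^t=\operatorname{Prox}_{(\tau/m)g}\big(u^{t-1}-\tfrac\tau mc\big),\\ v^t=(1-\theta)X_{n-1}+\theta x^t,\\ u^t=x^t-\tfrac\tau m\big(\nabla\phi_i(v^t)-\nabla\phi_i(X_{n-1})\big).\end{cases}$$

*Step 3.* Set

$$x_n=\frac1m\sum_tx^t,\qquad z_n=\frac{u^m+\tau\mu x_n}{1+\tau\mu},\qquad X_n=(1-\theta)X_{n-1}+\theta x_n .$$

Increase $n$ by one and go to Step 1.

---

**Theorem 5.1.** *Let $x^\star$ minimize $F$, with $\|x^\star-x_0\|\le R$. For all $N\ge1$, Algorithm 5.1 satisfies*

$$\mathbb E\,F(X_{n_0+N})-F^\star\le\frac{18HR^2}{mN^2},\qquad\mathbb E\,F(X_N)-F^\star\le\frac{HR^2}2\Big(1+\frac12\sqrt{\frac{m\mu}H}\Big)^{-N}.$$

*Proof.* Fix an epoch and write $X=X_{n-1}$. Step 2 is the pass of Lemma 2.1 for $\Theta=g+\langle c,\cdot\rangle$ and

$$\varphi_i(x)=\frac{\phi_i((1-\theta)X+\theta x)-(1-\theta)\phi_i(X)}{m\theta}-\frac1m\langle\nabla\phi_i(X),x\rangle .$$

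Here $\beta=\theta H/m$. The parameters satisfy

$$\frac{\tau\theta}{1-\theta}=\frac{\lambda^2}{A_{n-1}S_{n-1}}=\frac m{4H},\tag{5.1}$$

so $\tau\beta\le1/4$. By the convexity of $g$, the left side of (2.1) is at least $\theta^{-1}[F(X_n)-(1-\theta)F(X)]$.

For the right side, let $i=\pi(t)$ and note that $x-x^t=(x-v^t)+\frac{1-\theta}\theta(X-v^t)$. Then

$$\begin{aligned}&m\big[\varphi_i(x^t)+\langle d^t,x-x^t\rangle\big]+\langle\nabla\phi_i(X),x\rangle\\&\quad=\phi_i(v^t)+\langle\nabla\phi_i(v^t),x-v^t\rangle-\frac{1-\theta}\theta\big[\phi_i(X)-\phi_i(v^t)-\langle\nabla\phi_i(v^t),X-v^t\rangle\big]\\&\quad\le\phi_i(x)-\frac{(1-\theta)m^2}{2\theta H}\|d^t\|^2=\phi_i(x)-2m\tau\|d^t\|^2,\end{aligned}$$

where we used Fact 2.2 and (5.1). The first two terms on the right of (2.1) thus add up to at most $F(x)-2\tau\sum_t\|d^t\|^2$. By (2.2), $\mathbb E_n\xi\le\frac74\tau\,\mathbb E_n\sum_t\|d^t\|^2$, so the negative term absorbs $\xi$ in expectation.

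Take $x=x^\star$ and multiply by $\lambda$. We obtain $\mathbb E_nE_n\le E_{n-1}$ for

$$E_n=S_n\big(F(X_n)-F^\star\big)+\frac{A_n}2\|z_n-x^\star\|^2 .$$

Facts 2.1 and 2.2, applied to Step 0, give $E_0\le R^2/2$. Hence $\mathbb EF(X_n)-F^\star\le R^2/(2S_n)$.

The numbers $\alpha_n=4HS_n/m$ satisfy the hypothesis of Fact 2.3 with $\alpha_0=4/m$. Therefore $S_{n_0+N}\ge mN^2/(36H)$, which gives the first bound. The second follows from $S_n\ge S_{n-1}\big(1+\frac12\sqrt{m\mu/H}\big)$. ∎

## 6 A cyclic algorithm with a single shuffle

Lemma 2.1 requires a permutation that is independent of the state at the start of the pass. It cannot be applied when one order is reused. We therefore construct a different method, whose basic inequality holds for every order. Randomness enters only through its initial energy.

The method is a splitting scheme on a tree, in the general spirit of [2]. The role of partial sums at the solution under a single shuffle is known from [17], and their dyadic organization is familiar from [7]. Throughout this section, $m\ge2$, $\nu=0$ and $h=\lceil\log_2m\rceil+1$.

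### 6.1 The algorithm

Fix a permutation $\pi$ and build a binary tree with root $\{1,\dots,m\}$. An interval of $k\ge2$ positions has two children, consisting of its first $\lceil k/2\rceil$ positions and of the rest. A singleton $\{t\}$ has two leaves as children: a *$g$-leaf*, and an *$f$-leaf* carrying the index $\pi(t)$. All depths are at most $h$.

For a dual vector $y$, define $V_I(y)=-K^\top y/m$ at every $g$-leaf $I$, and $V_I(y)=K_i^\top y_i$ at the $f$-leaf with index $i$. At an internal node, let $V_I(y)$ be the sum of the values at its children. In particular, $V_{\rm root}(y)=0$.

Every node $I$ other than the root stores a vector $s_I$. Given step sizes $\tau,\sigma$, put $\delta=\tau/h$. The procedure $\operatorname{Visit}(I,u)$ sets $r=\tau+\delta\cdot\operatorname{depth}(I)$, returns a vector $v_I$, and records $x_I=u-rv_I$. It computes $v_I$ as follows.

- At a $g$-leaf, $v_I=\big(u-\operatorname{Prox}_{(r/m)g}(u)\big)/r$.

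- At the $f$-leaf with index $i$, during pass $n$,
$$y_{n,i}=\operatorname{Prox}_{\sigma f_i^*}\big(y_{n-1,i}+\sigma K_i(u-rK_i^\top y_{n-1,i})\big),\qquad v_I=K_i^\top y_{n,i}.$$

- At an internal node with children $J$ and $J'$, in this order,
$$v_J=\operatorname{Visit}(J,\,u+\delta s_J-rs_{J'}),\qquad v_{J'}=\operatorname{Visit}(J',\,u-2rv_J+rs_J+\delta s_{J'}),$$
and $v_I=v_J+v_{J'}$. Afterwards, $(x_I-x_J)/(2h\tau)$ is added to $s_J$, and $(x_I-x_{J'})/(2h\tau)$ is added to $s_{J'}$.

---

**Algorithm 6.1 (Cyclic IPDA).**

*Step 0.* Choose $x_0$, $y_0$, $\pi$ and $a,b>0$. Set $z_0=x_0$, $s_I=V_I(y_0)$ and $n=1$.

*Step 1.* Call $\operatorname{Visit}({\rm root},z_{n-1})$ with the step sizes $\tau_n,\sigma_n$ of (4.1), taking $\nu=0$.

*Step 2.* Let $x_n$ be the mean of $x_I$ over the $g$-leaves, and set

$$z_n=\frac{x_{\rm root}+\tau_n\mu x_n}{1+\tau_n\mu}.$$

Increase $n$ by one and go to Step 1.

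---

Each iteration is one pass in the order $\pi(1),\dots,\pi(m)$. The method stores $O(m)$ vectors of length $q$.

### 6.2 Convergence rate

For the $f$-leaf $I$ with index $i$, put

$$P_i=4\ell^2I-\big(1+\operatorname{depth}(I)/h\big)K_iK_i^\top ,$$

where the first $I$ is the identity matrix. The eigenvalues of $P_i$ lie in $[2\ell^2,4\ell^2]$. Using the values of $s_I$ after pass $n$, define

$$T_n(y)=h\sum_{I\ne{\rm root}}\|s_I-V_I(y)\|^2+\frac12\sum_i\|y_{n,i}-y_i\|_{P_i}^2 .$$

**Lemma 6.1.** *For every order $\pi$ and all $(x,y)\in\mathcal D$,*

$$G(x_n,y_n;x,y)\le\frac1{2\tau_n}\|z_{n-1}-x\|^2-\frac{1+\tau_n\mu}{2\tau_n}\|z_n-x\|^2+\tau_n\big(T_{n-1}(y)-T_n(y)\big).$$

*Proof.* Write $\tau=\tau_n$ and $V_I=V_I(y)$, and put $W_I=\langle v_I-V_I,x_I-x\rangle$.

*Internal nodes.* Let $I$ have children $J,J'$. Stack their quantities as

$$s=(s_J;s_{J'}),\quad V=(V_J;V_{J'}),\quad d=(v_J;v_{J'})-s,\quad e=(x_I-x_J;\,x_I-x_{J'}),$$

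where $s$ is taken before its update. The children use the parameter $r+\delta$. Substituting their inputs gives

$$e_1=\delta d_1-rd_2,\qquad e_2=rd_1+\delta d_2 .$$

Hence $\langle d,e\rangle=\delta\|d\|^2$. Since $r+\delta\le2\tau$, we also have $\|e\|^2=(r^2+\delta^2)\|d\|^2\le4\tau^2\|d\|^2$. It follows that $\langle d,e\rangle\ge\|e\|^2/(4h\tau)$. With $s^+=s+e/(2h\tau)$ we obtain

$$W_I-W_J-W_{J'}=\langle s-V,e\rangle+\langle d,e\rangle\ge h\tau\big(\|s^+-V\|^2-\|s-V\|^2\big).\tag{6.1}$$

*The $g$-leaves.* Here $mv_I\in\partial g(x_I)$, so

$$mW_I\ge\mathcal L(x_I,y)-\mathcal L(x,y)+\frac\mu2\|x_I-x\|^2 .$$

By convexity,

$$\sum_{g\text{-leaves}}W_I\ge\mathcal L(x_n,y)-\mathcal L(x,y)+\frac\mu2\|x_n-x\|^2 .\tag{6.2}$$

*The $f$-leaves.* Since $1/\sigma_n=4\ell^2\tau$ and $u=x_I+rK_i^\top y_{n,i}$, the proximal step means that

$$K_ix_I-\tau P_i(y_{n,i}-y_{n-1,i})\in\partial f_i^*(y_{n,i}).$$

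We combine the subgradient inequality with

$$2\langle P_i(y_{n,i}-y_{n-1,i}),y_{n,i}-y_i\rangle\ge\|y_{n,i}-y_i\|^2_{P_i}-\|y_{n-1,i}-y_i\|_{P_i}^2$$

and sum over $i$. This gives

$$\sum_{f\text{-leaves}}W_I\ge\mathcal L(x,y)-\mathcal L(x,y_n)+\frac\tau2\sum_i\big(\|y_{n,i}-y_i\|_{P_i}^2-\|y_{n-1,i}-y_i\|_{P_i}^2\big).\tag{6.3}$$

*The root.* Add (6.2), (6.3) and all the inequalities (6.1). The left sides telescope, and we get

$$W_{\rm root}\ge G(x_n,y_n;x,y)+\frac\mu2\|x_n-x\|^2+\tau\big(T_n(y)-T_{n-1}(y)\big).$$

On the other hand, $V_{\rm root}=0$ and $\tau v_{\rm root}=z_{n-1}-x_{\rm root}$, so

$$2\tau W_{\rm root}\le\|z_{n-1}-x\|^2-\|x_{\rm root}-x\|^2 .$$

It remains to use $\|x_{\rm root}-x\|^2+\tau\mu\|x_n-x\|^2\ge(1+\tau\mu)\|z_n-x\|^2$. ∎

**Theorem 6.1.** *Run Algorithm 6.1 with one uniformly random permutation, kept for all passes, and define $(X_N,Y_N)$ by (4.2). For every fixed $(x,y)\in\mathcal D$,*

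$$\mathbb E\big[2S_NG(X_N,Y_N;x,y)+A_N\|z_N-x\|^2\big]\le a\|x-x_0\|^2+bh^2\|y-y_0\|^2 .\tag{6.4}$$

*Suppose in addition that $\mu>0$ and $(x^\star,y^\star)\in\mathcal S$. If $x_0=\arg\min g$, $y_0=0$ and $(a,b)=(\mu/m,4\ell^2/\mu)$, then*

$$\mathbb E\|z_{n_0+N}-x^\star\|^2\le\Big(\frac{7h\ell\|y^\star\|}{\mu N}\Big)^2 .\tag{6.5}$$

*Proof.* With $\nu=0$, the product $\lambda_n\tau_n=b/(4\ell^2)$ is constant. Multiply the inequality of Lemma 6.1 by $2\lambda_n$ and sum. For every order,

$$2S_NG(X_N,Y_N;x,y)+A_N\|z_N-x\|^2\le a\|x-x_0\|^2+\frac b{2\ell^2}T_0(y).\tag{6.6}$$

To estimate $\mathbb ET_0(y)$, let $k_i=K_i^\top(y_{0,i}-y_i)$, let $\bar k$ be the mean of these vectors, and put

$$U=\sum_i\|k_i\|^2\le\ell^2\|y-y_0\|^2 .$$

Consider an internal node $I$ other than the root, with $j$ positions. Initially $s_I-V_I(y)=\sum_{t\in I}(k_{\pi(t)}-\bar k)$. The variance formula for sampling without replacement gives

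$$\mathbb E\|s_I-V_I(y)\|^2=\frac{j(m-j)}{m(m-1)}\sum_i\|k_i-\bar k\|^2\le\frac jmU .$$

The intervals at a given depth are disjoint. So the internal nodes at each of the depths $1,\dots,h-1$ contribute at most $U$. The leaves contribute $U+m\|\bar k\|^2\le2U$. Since $h\ge2$,

$$\mathbb E\,T_0(y)\le\big(h(h+1)+2\big)\ell^2\|y-y_0\|^2\le2h^2\ell^2\|y-y_0\|^2 .$$

Together with (6.6), this proves (6.4).

For (6.5), we have $0\in\partial g(x_0)$ and $-K^\top y^\star\in\partial g(x^\star)$. Strong convexity gives

$$\mu\|x_0-x^\star\|\le\|K^\top y^\star\|\le\sqrt m\,\ell\|y^\star\| .$$

Put $\alpha_n=A_n/\mu$. Then $\alpha_0=1/m$ and $\alpha_n=\alpha_{n-1}+\sqrt{\alpha_{n-1}}$. The gap at a saddle point is nonnegative, so (6.4) yields

$$\alpha_n\,\mathbb E\|z_n-x^\star\|^2\le(1+4h^2)\,\ell^2\|y^\star\|^2/\mu^2 .$$

Now apply Fact 2.3 and $9(1+4h^2)\le49h^2$. ∎

**Remark 6.1.** We always have $S_N\ge N\sqrt{ab}/(2\ell)$, and $S_N\ge N^2/9$ when $\mu>0$ and $(a,b)=(\mu,4\ell^2/\mu)$. So Theorem 6.1 gives the three types of estimate proved for GRPDA in [5], with $h\ell$ in the role of $\|K\|$. In contrast to (3.3), the pair $(x,y)$ in (6.4) may not depend on the order. Hence (6.4) alone does not bound the objective error.

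### 6.3 Objective values with few shuffles

We convert the distance bound (6.5) into an objective bound by iterative localization, as in [9].

**Theorem 6.2.** *Suppose that $\|y\|\le D$ on $\operatorname{dom}f^*$, where $D>0$, and that $F$ has a minimizer within distance $R$ of $x_0$. For all integers $k,N\ge1$, there is a method that uses $k$ independent uniform shuffles and $k(n_0+N)+N$ passes, and returns $\hat x$ with*

$$\mathbb E\,F(\hat x)-F^\star\le\frac{7(k+2)}2\,h\,m^{1/2^{k+1}}\,\frac{\ell DR}N .$$

*Proof.* Put

$$\eta=\frac{7h\ell D}N,\qquad\omega=m^{1/2^{k+1}},\qquad\mu_j=\frac\eta R\,\omega^{2^j-1}\quad(j=1,\dots,k+1).$$

Let $\zeta_1=x_0$. For $j=1,\dots,k$, let $x_j^\star$ minimize $F+\frac{\mu_j}2\|\cdot-\zeta_j\|^2$. The $f_i$ are finite everywhere, so this problem has a saddle point, whose dual part has norm at most $D$.

Absorb the quadratic term into $g$. The resulting function has minimizer $\operatorname{Prox}_{g/\mu_j}(\zeta_j)$, and its proximal mapping reduces to that of $g$. Draw a new permutation, run Algorithm 6.1 for $n_0+N$ passes as in (6.5), and let $\zeta_{j+1}$ be the final $z$-iterate. Conditioning on the earlier stages gives

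$$\mathbb E\|\zeta_{j+1}-x_j^\star\|^2\le\eta^2/\mu_j^2 .$$

By the definition of the minimizers,

$$F(x_1^\star)\le F^\star+\frac{\mu_1R^2}2,\qquad F(x_{j+1}^\star)\le F(x_j^\star)+\frac{\mu_{j+1}}2\|\zeta_{j+1}-x_j^\star\|^2\quad(j<k).$$

Finally, merge all terms into one block, whose norm is at most $\sqrt m\,\ell$. For a single block, Algorithm 3.1 is deterministic and needs one pass per iteration. Run it for $N$ iterations from $(\zeta_{k+1},0)$, with $\tau=1/(N\mu_{k+1})$ and $\sigma=1/(4m\ell^2\tau)$. By (3.4), its primal average $\hat x$ satisfies

$$F(\hat x)\le F(x_k^\star)+\frac{\mu_{k+1}}2\|\zeta_{k+1}-x_k^\star\|^2+\frac{m\eta^2}{2\mu_{k+1}} .$$

Adding these inequalities, we obtain

$$2\big(\mathbb EF(\hat x)-F^\star\big)\le\mu_1R^2+\sum_{j=1}^k\frac{\mu_{j+1}\eta^2}{\mu_j^2}+\frac{m\eta^2}{\mu_{k+1}} .$$

Each of the $k+2$ terms on the right equals $\eta R\omega$. ∎

**Remark 6.2.** For (1.3) with $M$-Lipschitz terms, $\ell D=M/\sqrt m$. Up to factors polylogarithmic in $m$, one shuffle then gives complexity $m+m^{3/4}MR/\epsilon$. For large $m$ and small $\epsilon$ this is already below the deterministic lower bound $mMR/\epsilon$. With $k=\max\{1,n_0\}$ we have $m^{1/2^{k+1}}\le\sqrt2$, and the complexity becomes $m+\sqrt m\,MR/\epsilon$, again up to such factors.

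## 7 Conclusions

For convex problems of the form (1.1), the factor $\sqrt m$ gained by stochastic primal-dual methods does not require independent sampling. A fresh shuffle in each epoch gives the full gain in expectation, with or without strong convexity. A single shuffle gives it, up to a logarithm, for the gap at a fixed pair and, when $g$ is strongly convex, for the distance to the solution.

Three questions remain open. For the objective value under a single shuffle we have proved only a gain of $m^{1/4}$, up to logarithms, and we do not know whether $\sqrt m$ is possible. We also do not know whether the factor $h$ in Theorem 6.1, or the storage of $O(m)$ primal vectors, can be avoided. Finally, the constant $1/4$ in the step size condition has not been optimized, and the methods have not been tested numerically.
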